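# Memorization by monotone residual networks is PSPACE-complete at width four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabuada and Gharesifard obtained uniform approximation guarantees for residual networks by steering finitely many samples along a monotone flow. We ask which data can be memorized in this way, and at what depth. We show that the question is equivalent to a game played on the orderings of the samples by their coordinates. At width two the game has an explicit solution, which also describes all uniform limits of monotone flows of the plane. At width three memorization is NP-hard, and at every fixed width of at least four it is PSPACE-complete. Moreover, there are sets of $d$ well-separated samples in $\mathbb R^4$ that monotone sigmoid networks can memorize, but only at depth exponential in $d$, where depth counts the switches and the size of the weights. Polynomial depth suffices for the same data if the sign constraint on the weights is dropped, or if one neuron is added.

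## 1. Introduction

A deep residual network can be modeled as a control system whose inputs are the weights. Memorizing a training set then means steering many initial states to prescribed final states with a single input. Tabuada and Gharesifard proved that this is possible for generic data as soon as the width is at least two [15, Theorem 4.2].

Fitting the samples says nothing about the points between them. The remedy proposed in [15] is to fit them with a *monotone* flow, one that preserves the coordinatewise order. The value of such a flow at a point is squeezed between its values at nearby samples, so the training error controls the uniform error [15, Lemma 5.3]. A training method based on this idea appears in [10].

Monotone flows are constructed in [15, Theorem 5.1] under a hypothesis on the target. It must be joined to the identity by an analytic homotopy along which an order relation, once created, is never lost. One would like to know how to test such a hypothesis on data, and how deep the network must be when it holds. We answer both questions, and the answers depend sharply on the width.

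### 1.1. Related work

Without sign constraints, memorization by flows is well understood. It is possible for essentially any nonlinear activation [4]. With ReLU activations, $d$ samples require only $O(d)$ switches of the weights [13], and the number decreases in inverse proportion to the number of hidden neurons [1].

For monotone feedforward networks of unrestricted width, Mikulincer and Reichman [11] showed that every monotone data set is memorized by four threshold layers with $O(nd)$ neurons, where $n$ is the input dimension. They also separated monotone from general networks by a gap exponential in a power of $n$. Our separation holds in a fixed dimension and is exponential in the number of samples.

Training a prescribed architecture is NP-hard in fixed dimension [6] and $\exists\mathbb R$-complete in general [2]. Those results bound the number of neurons. Here the depth is unlimited, and the difficulty comes from monotonicity alone.

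Our combinatorial objects are the realizers of Dushnik and Miller [5]. Deciding whether a partial order has a realizer of size three is NP-complete [17]. In our problem two realizers are given, and we look for a path between them. Several ideas in the proofs are borrowed:

- alternating cycles, from dimension theory [16];
- frozen configurations, from graph recolouring [3];
- edges that must be held by one of their two ends, from constraint logic [8].

The PSPACE reduction starts from a theorem of Gopalan, Kolaitis, Maneva and Papadimitriou [7].

### 1.2. Contributions

We characterize the data that monotone flows can memorize (Theorem 4.1), and we identify the required depth up to polynomial factors (Proposition 4.2). In the plane, a condition on pairs of points replaces the homotopy hypothesis and is both necessary and sufficient (Corollary 4.3).

The main results are Theorems 5.1 and 5.2. The first shows that the problem is NP-hard at width three and PSPACE-complete from width four on. The second shows that removing a single neuron can raise the required depth from polynomial to exponential.

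## 2. Monotone residual networks as control systems

### 2.1. Sign-constrained weights

We use the continuous-time model of [15]:
$$\dot x=s\,\Sigma(Wx+b),\qquad x\in\mathbb R^n. \tag{2.1}$$
Here $n$ is the width, $(s,W,b)\in\mathbb R\times\mathbb R^{n\times n}\times\mathbb R^n$ is a piecewise constant input, and $\Sigma$ applies an activation $\sigma$ to each coordinate. We assume that $\sigma$ is $C^1$, Lipschitz, strictly increasing and not affine. By a *sigmoid* we mean the logistic function or the hyperbolic tangent.

Write $x\preceq x'$ if $x_i\le x_i'$ for all $i$. An input is *monotone* if the off-diagonal entries of $sW$ are nonnegative at all times. The vector field is then cooperative, so the transition map from any time to any later time preserves $\preceq$ [14].

If an input takes the values $(s_k,W_k,b_k)$ on successive intervals of lengths $\tau_k$, its *depth* is
$$\sum_k\bigl(1+\tau_k|s_k|\,\|W_k\|\bigr),$$
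where $\|\cdot\|$ is the operator norm for $|\cdot|_\infty$. To explain the name, consider an Euler discretization that uses at least one layer per interval and step sizes $h$ with $h|s|\|W\|\le1$. Its number of layers is at least half this sum.

### 2.2. From samples to linear orders

We store $d$ samples as the columns $x^1,\dots,x^d$ of a matrix $X\in\mathbb R^{n\times d}$. Call $X$ *generic* if no row has a repeated entry. Each row then orders the samples linearly, and the resulting $n$-tuple of linear orders is the *type* of $X$. A pair of samples is *comparable* in a type if all $n$ orders agree on it.

**Definition 2.1 (Moves).** A *move* swaps two consecutive samples in one of the $n$ orders, provided that they are not comparable before the swap.

A move can make a pair comparable. After that, the pair is never swapped again.

A *monotone motion* is a continuous curve $X(t)$, $t\in[0,\tau]$, with pairwise distinct columns, such that $x^p(t)\preceq x^q(t)$ implies $x^p(t')\preceq x^q(t')$ for all $t'\ge t$. This is the homotopy hypothesis of [15], restricted to the samples and without analyticity.

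## 3. Problem formulation

**Problem 3.1 (Monotone memorization).** Given generic $X,Y\in\mathbb R^{n\times d}$, decide whether some monotone input steers every column of $X$ to the corresponding column of $Y$.

**Problem 3.2 (Depth).** When such an input exists, determine how large its depth must be.

We call $X,Y$ *grid data* if each of their rows is a permutation of $1,\dots,d$. All our lower bounds use grid data, so they do not rely on nearly coincident samples or large numbers. They also tolerate errors, because a matrix whose entries differ from those of $Y$ by less than $1/2$ has the same type as $Y$.

## 4. Controllability under monotone inputs

The first result makes Problem 3.1 finite. The implication from (c) to (a) follows the construction in the proof of [15, Theorem 5.1]. The opposite implication shows that no other construction can do better.

**Theorem 4.1 (Reachability by monotone flows).** *For generic $X,Y$ the following are equivalent:*

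*(a) a monotone input steers $X$ to $Y$;*

*(b) a monotone motion joins $X$ to $Y$;*

*(c) a sequence of moves leads from the type of $X$ to the type of $Y$.*

*Proof.* Transition maps are injective and preserve $\preceq$, so (a) implies (b).

Assume (b). Let $R(t)$ be the set of pairs $(p,q)$ with $p\neq q$ and $x^p(t)\preceq x^q(t)$. This is a strict partial order that grows with $t$. Fix a linear extension $\lambda$ of $R(\tau)$. Let $S(t)$ be the type obtained by sorting each row of $X(t)$ and breaking ties by $\lambda$. Its comparable pairs are exactly those in $R(t)$.

Every $t_0$ has a neighborhood on which the strict inequalities within the rows of $X(t_0)$ persist. By compactness, $[0,\tau]$ can be divided into finitely many intervals $[t',t'']$, each contained in such a neighborhood of one of its points $t_0$. Transform $S(t')$ into $S(t'')$ by bubble sort, swapping only pairs on which they disagree. Every intermediate type respects the strict inequalities of $X(t_0)$. A pair that is comparable in it therefore belongs to $R(t_0)\subseteq R(t'')$, and is already ordered as in $S(t'')$. Hence every swap is a move, which proves (c).

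Assume (c). We use three kinds of monotone input, writing $E_{ij}$ for the matrix units.

First, inputs with $W=0$ generate all translations, since the vectors $\Sigma(b)$ span $\mathbb R^n$.

Second, inputs with $s=\pm1$ and $W=wE_{ii}$ move coordinate $i$ along any field $\pm\sigma(wx+\beta)$. They translate the other coordinates, which we can undo. Since $\sigma$ is not a polynomial, the functions $\sigma(wx+\beta)$ span a dense subspace of $C(\mathbb R)$ [9]. Their values at $d$ distinct points thus span $\mathbb R^d$. By the inverse function theorem, the orbits of these reversible flows are open in the convex set of rows with a given order, so there is only one orbit. Consequently any two generic matrices of the same type can be joined.

Third, consider a move that swaps $p$ and $q$ in order $i$, with $p$ first before the move. Some order $j\neq i$ has $q$ before $p$. Choose a matrix $Z$ that realizes the current orders, except for the single tie $z^p_i=z^q_i$. Under the input $(1,E_{ij},0)$,
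$$\tfrac{d}{dt}(x_i^p-x_i^q)=\sigma(x_j^p)-\sigma(x_j^q)>0. \tag{4.1}$$
A short piece of the trajectory through $Z$ therefore starts in the old type and ends in the new one. Concatenating these inputs gives (a). ∎

The equivalence has a quantitative form, which is proved in the Appendix.

**Proposition 4.2 (Depth and number of moves).** *Let $\sigma$ be a sigmoid. There is a constant $C=C(n)$ with the following properties.*

*(i) If a monotone input of depth $\kappa$ steers a generic $X$ to a generic $Y$, then at most $Cd^2\kappa$ moves lead from the type of $X$ to that of $Y$.*

*(ii) If $X,Y$ are grid data and $N$ moves lead from the type of $X$ to that of $Y$, then a monotone input of depth at most $C(N+1)d^3$ steers $X$ to $Y$. For $n\ge2$, the same bound holds for $N$ arbitrary swaps of consecutive samples and unconstrained inputs.*

In the plane, Theorem 4.1 gives a complete answer.

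**Corollary 4.3 (Width two).** *Let $n=2$.*

*(i) Generic data can be memorized by a monotone input if and only if every comparable pair of $X$ is ordered in the same way in $Y$, and no pair changes its order in both rows.*

*(ii) A continuous $f:\mathbb R^2\to\mathbb R^2$ is a limit of flows of monotone inputs, uniformly on compact sets, if and only if it preserves $\preceq$ and no two points satisfy*
$$(x_i-x_i')\bigl(f_i(x)-f_i(x')\bigr)<0\quad\text{for both } i=1,2. \tag{4.2}$$

*Proof.* With two orders, the first swap of a pair makes it comparable. Each pair is therefore swapped at most once, which gives necessity in (i). Conversely, bubble sort the first order and then the second. Under the stated conditions, every swapped pair is incomparable in $X$ and is swapped only once. So every swap is a move.

Necessity in (ii) follows from (i) applied to two samples, since both conditions pass to limits. For sufficiency, fix a compact set $E$ and $\delta>0$. Choose a finite generic sample set such that each $x\in E$ satisfies $x'\preceq x\preceq x''$ for two samples with $|x'-x''|_\infty\le\delta$. Give each sample $x$ the target $f(x)+\eta x$. For small $\eta>0$ these data are generic and satisfy (i), so a monotone flow $\phi$ memorizes them. As in [15, Lemma 5.3],
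$$f(x')+\eta x'\preceq\phi(x)\preceq f(x'')+\eta x''.$$
Letting $\delta,\eta\to0$ and using the uniform continuity of $f$ on compact sets completes the proof. ∎

## 5. Hardness of monotone memorization

### 5.1. Complexity and depth results

**Theorem 5.1 (Complexity at fixed width).** *For grid data and fixed $n$, Problem 3.1 is*

- *solvable in polynomial time if $n\le2$;*
- *NP-hard if $n=3$;*
- *PSPACE-complete if $n\ge4$.*

*On a negative instance, every monotone motion starting at $X$ misses some target by at least $1/2$ in the norm $|\cdot|_\infty$.*

All the instances we construct are monotone data sets: $x^p\preceq x^q$ implies $y^p\preceq y^q$. By Theorem 4.1(b), the result is unchanged if (2.1) is replaced by the family of all cooperative Lipschitz vector fields.

**Theorem 5.2 (Exponential depth and the effect of one neuron).** *Let $\sigma$ be a sigmoid. There is $c>0$ such that, for infinitely many $d$, some grid data $X,Y\in\mathbb R^{4\times d}$ have the following properties.*

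*(i) A monotone input steers $X$ to $Y$.*

*(ii) Every monotone input that does so with error less than $1/2$ has depth at least $2^{cd}$.*

*(iii) An unconstrained input of depth $O(d^5)$ steers $X$ to $Y$.*

*(iv) If samples and targets are embedded in $\mathbb R^5$ by $x\mapsto(x,x_1)$, a monotone input of depth $O(d^5)$ memorizes them.*

There are $(d!)^n$ types, so Proposition 4.2 gives depth $2^{O(d\log d)}$ for all memorizable grid data. The exponent in (ii) is therefore optimal up to a logarithmic factor.

### 5.2. Technical proofs

We first confine the moves to prescribed groups of samples, and then make each group enforce a logical constraint.

A *scaffold* is a finite subset of $\mathbb R^n$ together with a list of *gates*. A gate of colour $i$ is a set of points with a common $i$th coordinate, and different gates of that colour have different values of it. Any tie not prescribed by a gate is removed by a small perturbation, fixed once and for all. A *state* is a type that respects all strict inequalities between coordinates. It amounts to a choice of linear order in each gate.

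**Lemma 5.3 (Freezing a scaffold).** *Let $n\ge2$. To a scaffold with $d$ points one can add $2nd$ points, and extend each state $S$ to a type $\hat S$, so that the following hold. Every move between states extends to a move between their extensions. Every sequence of moves from $\hat S$ to $\hat T$ restricts to a sequence of moves from $S$ to $T$ that passes only through states.*

*Proof.* Replace the coordinates by their ranks in $\{1,\dots,d\}$, keeping the ties. For each $i$ and each $c\in\{\frac12,\frac32,\dots,d-\frac12\}$, add two points:

- $u^-_{ic}$, with $i$th coordinate $c+\frac14$ and all others $0$;
- $u^+_{ic}$, with $i$th coordinate $c-\frac14$ and all others $d+1$.

Break the new ties in a fixed way. No new point separates two points of a gate, so moves extend.

The following relations hold in $\hat S$, and hence throughout any sequence of moves:
$$u^-_{ic}\preceq u^+_{jc'}\ \ (i\ne j),\qquad p\preceq u^+_{ic}\ \ (p_i<c),\qquad u^-_{ic}\preceq q\ \ (q_i>c),$$
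where $p,q$ are points of the scaffold. Initially, $u^+_{ic}$ precedes $u^-_{ic}$ in order $i$ and in no other order. Consider a first move that destroys this property. If it takes place in order $i$, the pair becomes comparable for good, although it is incomparable in $\hat T$. If it takes place in an order $j\neq i$, that order acquires the cycle
$$u^+_{ic}<u^-_{ic}<u^+_{jc}<u^-_{jc}<u^+_{ic}.$$
So there is no such move. Whenever $p_i<c<q_i$, order $i$ therefore always has $p<u^+_{ic}<u^-_{ic}<q$. ∎

For points in a gate of colour $i$, write $p\lhd q$ if $p_j\le q_j$ for all $j\ne i$. In the scaffolds below, where $n\ge3$, the pairs in a gate are of three kinds.

- A *wire* $e$ is a pair $e^-\lhd e^+$ that lies in exactly two gates. A gate *holds* $e$ if it orders $e^+$ before $e^-$. The wire is incomparable exactly when at least one of its gates holds it. No other pair lies in two gates.
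- A *link* is any other pair $p\lhd q$. It is comparable exactly when the gate orders $p$ before $q$.
- The remaining pairs are incomparable in every state.

The wires of each gate will be divided into groups $G_1,\dots,G_k$, indexed cyclically. Its points will be divided into $k$ sequences, called *strands*, of the form
$$(G_j^-,\ a_1,\dots,a_l,\ G_{j+1}^+).$$
Here $G^\pm$ lists the corresponding ends of the wires in $G$, and $a_1,\dots,a_l$ are $l\ge0$ auxiliary points. Every point of one entry forms a link, in one direction or the other, with every point of the next entry.

A state is *tidy* if every gate is ordered as a concatenation of its strands and every wire is held. In a tidy state, a gate holds the wires of $G_j$ exactly when strand $j-1$ precedes strand $j$.

**Lemma 5.4 (Gates as constraints).**

*(i) Along a sequence of moves through states that begins and ends in a tidy state, every wire is always held, and no gate ever holds a wire from each of its groups at once.*

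*(ii) In a tidy state, let strand $B$ immediately precede strand $A$. If there is no link $p\lhd q$ with $p\in B$ and $q\in A$, then the two strands can be exchanged by moves.*

*Proof.* (i) A wire that is not held is comparable and stays so, which contradicts the tidiness of the last state. A link inside a strand has the same order in the first and last states. If it is comparable in them, it is never swapped. If it is incomparable in them, it never becomes comparable. In both cases its order is constant, so $G_j^-$ always precedes $G_{j+1}^+$. Holding a wire $e_j\in G_j$ for every $j$ would produce the cycle
$$e_1^+<e_1^-<e_2^+<\dots<e_k^-<e_1^+.$$

(ii) Swap each pair in $B\times A$ once. By hypothesis, a link is incomparable before its swap. So is a wire, because the initial state is tidy. The other pairs are always incomparable. ∎

Both reductions start from a formula in conjunctive normal form with $r$ variables and $m$ clauses. Number the literals $1,\dots,2r$, and let $D_1,\dots,D_r$ be the complementary pairs. The clauses $C_1,\dots,C_m$ are sets of one to three literals, and we may assume that none contains a complementary pair. A *selection* is a set of literals that meets every $C_a$ and contains no $D_c$. A selection exists exactly when the formula is satisfiable.

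It is PSPACE-complete to decide whether two satisfying assignments of such a formula are joined by single-variable flips through satisfying assignments [7, Section 3.3]. This holds exactly when their sets of true literals are joined through selections by adding or removing one literal at a time. Indeed, a flip is a removal followed by an addition. Conversely, along a path of selections, give each variable the value of its most recently selected literal. This produces a path of satisfying assignments that is no longer than the path of selections.

*Proof of Theorem 5.1.* For $n=1$ there are no moves, and the case $n=2$ is Corollary 4.3. A sequence of moves can be guessed in polynomial space, so the problem is in PSPACE by Savitch's theorem. The last assertion follows from Theorem 4.1 and the observation in Section 3. By Theorem 4.1 and Lemma 5.3, it remains to prove that reachability between states of a scaffold is hard.

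**Width at least four.** We take $n=4$. There will be no gates of colour 4, so larger widths are obtained by repeating the fourth coordinate. Put $K=10(m+r+1)$.

*Clause gates.* The clause $C_a=\{v_1<\dots<v_k\}$ has a gate of colour 2, consisting of
$$e_j^-=(v_j,\ a,\ -j,\ -10a-2j),\qquad e_j^+=(v_j,\ a,\ K,\ -10a-2j+3)\qquad(1\le j\le k),$$
$$w^-=(0,\ a,\ -k-1,\ -10a),\qquad w^+=(K,\ a,\ -k+\tfrac12,\ -10a+2).$$
The first coordinate increases along $w^-,e_1^\pm,\dots,e_k^\pm,w^+$, so links can only go forward in this list. The fourth coordinate shows that the only links between ends of wires are $e_j^-\lhd e_{j+1}^+$, and that $w^-$ lies below only $e_1^+$ and $w^+$. The third shows that only $e_k^-$ and $w^-$ lie below $w^+$. Each wire is its own group, and the strands are
$$(e_j^-,e_{j+1}^+)\quad(1\le j<k),\qquad (e_k^-,w^+,w^-,e_1^+).$$

*Pair gates.* The pair $D_c=\{v<v'\}$ has a gate of colour 3, consisting of
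$$g_v^-=(v,-1,c,-K),\qquad g_v^+=(v,K,c,K+2),$$
$$g_{v'}^-=(v',-2,c,-K-1),\qquad g_{v'}^+=(v',K,c,K),$$
$$w^-=(0,-3,c,K+1),\qquad w^+=(K,-\tfrac32,c,K+3).$$
After exchanging coordinates 2 and 3, these points satisfy the same inequalities as those of a clause gate with $k=2$. We use the same strands.

*Literal gates.* The literal $v$ has a gate of colour 1, consisting of all points with first coordinate $v$. Its two groups are $\{g_v\}$ and the set $F_v$ of wires coming from clauses.

Points from different clauses are not linked, since their second and fourth coordinates are oppositely ordered. For $e\in F_v$, the second and third coordinates show that $e^-$ is not linked to $g_v^-$, nor $e^+$ to $g_v^+$. On the other hand, $e^-\lhd g_v^+$ and $g_v^-\lhd e^+$. The strands are
$$(F_v^-,g_v^+),\qquad(g_v^-,F_v^+).$$

In this scaffold no link joins two different strands. By Lemma 5.4(ii), every exchange of adjacent strands in a tidy state can be carried out.

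Say that a tidy state *encodes* a selection $\Lambda$ if
$$\Lambda=\{v:\text{the gate of } v\text{ does not hold } g_v\}. \tag{5.1}$$
The gate of $v$ then holds $F_v$ exactly when $v\in\Lambda$. Tidiness requires each clause gate to hold the wires of its unselected literals, and each pair gate to hold those of its selected literals. Since $\Lambda$ is a selection, these are proper subsets of the gate's wires. The orders of strands that meet such a requirement are the linear extensions of a disjoint union of chains. They exist and are connected by adjacent exchanges. Thus every selection has an encoding, and any two of its encodings are joined by moves.

Suppose that two selections differ in one literal $v$. In each clause or pair gate, one of the two required sets of wires contains the other. Arrange these gates to meet both requirements, and then exchange the two strands of the gate of $v$. In this way a path of selections yields a sequence of moves between encodings.

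Conversely, take a sequence of moves through states between two encodings, and define $\Lambda$ by (5.1) in each state. We apply Lemma 5.4(i) to the two kinds of constraint.

- Each clause gate fails to hold some wire. The gate of the corresponding literal $v$ holds that wire, and hence does not hold $g_v$. So $\Lambda$ meets the clause.
- Each pair gate fails to hold some $g_v$. The gate of $v$ holds it, so $v\notin\Lambda$.

Thus $\Lambda$ is always a selection, and a move changes it by at most one literal. This proves PSPACE-hardness.

**Width three.** We reduce from satisfiability, this time using moves that cannot be undone. Write $B_1,\dots,B_M$ for $C_1,\dots,C_m,D_1,\dots,D_r$. There is a *literal gate* in each plane $x_1=v$, a *set gate* in each plane $x_2=a$ with $1\le a\le M$, and one *master gate* in the plane $x_3=0$. With $\epsilon=1/10$, the wires are
$$e_{va}^\pm=(v,\ a,\ -v-a\pm\epsilon)\ \ (v\in B_a),\qquad \ell_v^\pm=(v,\ -v\pm\epsilon,\ 0),\qquad o_a^\pm=(-a\pm\epsilon,\ a,\ 0).$$
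We call $\ell_v$ a *lock* and $o_a$ an *output*. Let $F_v$ be the set of wires $e_{va}$ with $a\le m$, and let $g_v$ be the single wire $e_{va}$ with $a>m$.

In the plane of a gate, use the two remaining coordinates, adding to the second one the value of the gate's own coordinate. Both ends of each wire then lie within $\epsilon$ of a point $(\theta,-\theta)$. The *positions* $\theta$ of the gate's wires are distinct integers, so ends of different wires are not linked.

For an interval $I=[\alpha,\beta]$ whose endpoints are at distance at least $1/4$ from the integers, define the auxiliary points
$$\underline I=(\alpha,-\beta),\qquad\overline I=(\beta,-\alpha).$$
Their links are as follows.

- If a wire $e$ has its position in $I$, then $\underline I\lhd e^\pm\lhd\overline I$. Neither point is linked to the ends of any other wire.
- The points $\underline I$ and $\overline J$ are linked exactly when $I$ meets $J$, and then $\underline I\lhd\overline J$.
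- Two lower points, or two upper points, are linked only if their intervals are nested.

Each gate receives the points $\bot=\underline I$ and $\top=\overline I$ of a very large interval. They lie below and above all its other points. We now list the strands.

*The gate of the literal $v$.* With $I=[\frac12,m+\frac23]$ and $J=[m+\frac13,M+\frac12]$, the strands are
$$(\ell_v^-,\bot,F_v^+),\qquad(F_v^-,\overline I,\underline J,g_v^+),\qquad(g_v^-,\top,\ell_v^+).$$

*The gate of $B_a=\{v_1<\dots<v_k\}$.* Put $e_j=e_{v_ja}$. For $1\le j<k$, put $I_j=[v_j-\frac14,v_j+\frac23]$ and $J_j=[v_j+\frac13,v_{j+1}+\frac14]$. The strands are $A_k,A_{k-1},\dots,A_0$, in this order, where
$$A_k=(e_k^-,\bot,o_a^+),\qquad A_j=(e_j^-,\underline I_j,\overline J_j,e_{j+1}^+),\qquad A_0=(o_a^-,\top,e_1^+).$$

*The master gate.* With $O$ the group of all outputs and $L$ the group of all locks, the strands are
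$$(O^-,\bot,L^+),\qquad(L^-,\top,O^+).$$

Apart from links involving $\bot$ or $\top$, the links between different strands are
$$F_v^+\lhd\overline I,\qquad\underline J\lhd g_v^-,\qquad\underline I_j\lhd e_j^+,\qquad e_{j+1}^-\lhd\overline J_j,\qquad\underline I_{j+1}\lhd\overline J_j.$$
In every case, including $\bot$ and $\top$, the lower point belongs to the strand listed earlier. By Lemma 5.4(ii), in a tidy state we can exchange two adjacent strands whenever this puts them in the listed order.

Let $T$ be the state with all strands in the listed order, and $S$ the state with the strands of each gate in the opposite order. Both are tidy, because the gates hold the following wires.

| | literal gate $v$ | set gate $a$ | master gate |
|---|---|---|---|
| $S$ | $\ell_v$ | $e_1,\dots,e_k$ | $O$ |
| $T$ | $F_v$ and $g_v$ | $o_a$ | $L$ |

We claim that $T$ is reachable from $S$ through states exactly when a selection exists.

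Given a selection $\Lambda$, perform the following exchanges. Each goes toward the listed order and preserves tidiness.

1. In the gate of $v$, exchange the first two listed strands if $v\in\Lambda$, and the last two otherwise. The gate still holds its lock. It also holds $F_v$ in the first case and $g_v$ in the second.
2. Every set gate now has a wire $e_j$ that is held by a literal gate. Move the block $A_j,\dots,A_k$ in front of the block $A_0,\dots,A_{j-1}$. This releases only $e_j$, and the gate now holds its output.
3. Exchange the strands of the master gate, which then holds all locks.
4. Finish sorting the literal gates, and then the set gates.

Conversely, suppose that $T$ is reachable. Consider the first state in which the master gate holds a lock. Before the last move every lock was held by its literal gate, and that move changed only the master gate. So every literal gate still holds its lock.

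Now apply Lemma 5.4(i). The master gate holds no output, so each set gate holds its own output. Each set gate therefore fails to hold some $e_j$, and that wire is held by a literal gate. Finally, no literal gate holds both $g_v$ and a wire of $F_v$, since it holds its lock. It follows that (5.1) defines a selection. ∎

*Proof of Theorem 5.2.* Consider counters $z_1,\dots,z_k\in\{0,1,2,3,4\}$, subject for $i\ge2$ to
$$z_i\in\{0,4\}\ \Rightarrow\ z_{i-1}=0,\qquad z_i=2\ \Rightarrow\ z_{i-1}=4.$$
Let the variable $y_{ij}$, for $1\le j\le4$, mean $z_i\ge j$. The counters and their constraints are expressed by the $O(k)$ clauses
$$\bar y_{i,j+1}\vee y_{ij},\qquad y_{i1}\vee\bar y_{i-1,1},\qquad\bar y_{i4}\vee\bar y_{i-1,1},\qquad\bar y_{i2}\vee y_{i3}\vee y_{i-1,4}.$$
A flip changes one counter by one unit.

The assignment $(0,\dots,0,4)$ is reachable from $(0,\dots,0)$ by induction on $k$. Raise $z_k$ to 1, follow the path for $k-1$ counters, raise $z_k$ to 3, follow that path backward, and raise $z_k$ to 4. On the other hand, every passage of $z_i$ between 0 and 4 contains two successive such passages of $z_{i-1}$. Every path therefore has at least $2^k$ flips.

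Apply the width-four reduction and Lemma 5.3, and pass to ranks. We obtain grid data with $d=\Theta(k)$ samples whose types are joined by moves, but not by fewer than $2^k$ moves. Theorem 4.1 gives (i), and Proposition 4.2(i) gives (ii) for large $k$. Any two types are joined by $O(d^2)$ unrestricted swaps, so Proposition 4.2(ii) gives (iii).

For (iv), order 5 provides a second copy of each literal gate. Proceed in five stages.

1. In order 5, make every literal gate hold $F_v$.
2. In order 1, make every literal gate hold $g_v$.
3. Sort orders 2 and 3 into their final form.
4. Sort order 1 into its final form.
5. Sort order 5 into its final form.

Each stage only exchanges strands and takes $O(d^2)$ swaps. No link joins different strands, so these swaps are moves provided that every wire stays held.

In stages 1 and 5, the first four orders form a tidy state. In stages 2 to 4, order 5 holds the wires of every $F_v$. A wire $g_v$ is not released in stage 2, and it is held by order 1 throughout stage 3. It is released in stage 4 only if its pair gate, already in final form, holds it. Proposition 4.2(ii) now gives (iv). ∎

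## 6. Outlook

Monotonicity turns a training error into a uniform guarantee, but in a narrow network it can be very costly. From width three on, no efficient procedure can always decide whether a monotone flow fits the data, unless P = NP. From width four on, the network itself may have to be exponentially deep. Theorem 5.2(iv) suggests that extra neurons can be valuable even when they are not needed for expressiveness.

We have not determined the exact complexity at width three, where the problem is NP-hard and belongs to PSPACE. It would be NP-complete if polynomially many moves always sufficed. Our lower bounds also concern flows. They do not cover arbitrary discrete networks with order-preserving layers, since one such layer need not be reachable by a monotone motion.

## 7. Appendix

Proposition 4.2 rests on two lemmas. The first combines the quadratic differential equation used in [15] with the ascending-chain argument of Novikov and Yakovenko [12].

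**Lemma 7.1 (Oscillation of two trajectories).** *Let $\sigma$ be a sigmoid, and let $x,x'$ solve (2.1) under one input of depth $\kappa$. For each $i$, the time interval can be divided into at most $C(n)\kappa$ intervals on which $x_i-x_i'$ is monotone.*

*Proof.* Divide time into at most $\kappa$ intervals on which the input is constant and whose lengths $\tau$ satisfy $\tau|s|\|W\|\le1$. Rescale one of them to $[0,1]$ and put $B=\tau sW$.

We have $\sigma'=Q(\sigma)$, with $Q(u)=u-u^2$ or $Q(u)=1-u^2$. Hence $u=\Sigma(Wx+b)$ and $u'=\Sigma(Wx'+b)$ take values in $[-1,1]^n$ and satisfy
$$\dot u_j=Q(u_j)(Bu)_j,\qquad\dot u_j'=Q(u_j')(Bu')_j,\qquad\dot B=0.$$
This is a polynomial vector field $V$ that depends only on $n$ and $Q$. The derivative of $x_i-x_i'$ is a constant multiple of $g=u_i-u_i'$.

By Hilbert's basis theorem, there are $K\geq1$ and polynomials $h_k$ such that $V^Kg=\sum_{k<K}h_kV^kg$. Since $u$, $u'$ and $B$ are bounded, along the trajectory we have
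$$g^{(K)}=\sum_{k<K}h_kg^{(k)},\qquad|h_k|\le H,$$
where $K$ and $H$ depend only on $n$ and $Q$.

Fix $\delta\le1$ with $KH\delta<1$, and suppose that $g$ has $K$ zeros in an interval of length $\delta$. By Rolle's theorem, each $g^{(k)}$ with $k<K$ vanishes somewhere in that interval. So $\max|g^{(k)}|\le\delta\max|g^{(K)}|$ there, and the equation forces $g\equiv0$. Thus $g$ either vanishes identically or has at most $K\lceil1/\delta\rceil$ zeros in $[0,1]$. ∎

In the proof that (b) implies (c) in Theorem 4.1, a pair is swapped in order $i$ only when its order in $S(t)$ changes. This happens at most once per interval on which $x_i^p-x_i^q$ is monotone. Summing over pairs and coordinates proves Proposition 4.2(i).

**Lemma 7.2 (Respacing a row).** *Let $\sigma$ be a sigmoid and fix $\gamma\in(0,1]$. Consider two rows with the same order, entries of size $O(d)$, and gaps at least $\gamma$. An input with diagonal $W$ and depth $O(d^3)$ steers one to the other and restores the remaining rows.*

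*Proof.* Label the samples so that the rows are increasing. The gaps stay at least $\gamma$ along the segment between the two rows. Let $a$ be a point of this segment, and put $\beta_j=(a_j+a_{j+1})/2$. Let $\Psi(t)$ be the row obtained from $a$ by following the fields
$$f_0=1,\qquad f_j(x)=\sigma\bigl(w(x-\beta_j)\bigr)\quad(1\le j<d)$$
for the signed times $t_0,\dots,t_{d-1}$.

Write $\sigma_\pm$ for the limits of $\sigma$ at $\pm\infty$. Let $A$ be the matrix whose column $0$ consists of ones, and whose column $j$ has $j$ entries $\sigma_-$ followed by $d-j$ entries $\sigma_+$. Subtracting consecutive rows of $A$ gives $|t|_1\le4d\,|At|_\infty$.

If $|t|_1\le\gamma/4$, every sample stays at distance at least $\gamma/4$ from every $\beta_j$. There $f_j$ is within $O(we^{-w\gamma/4})$ of a constant $\sigma_\pm$ in the $C^1$ norm. By the variational equation, the entries of $D\Psi(t)-A$ obey the same bound. Taking $w$ to be a large constant multiple of $d$ makes them at most $1/(8d)$.

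The map $y\mapsto\Psi(A^{-1}y)$ then has derivative within $1/2$ of the identity on the ball $|y|_\infty\le\gamma/(16d)$. By the contraction principle, its image contains the ball of radius $\gamma/(32d)$ about $a$. We can therefore traverse the segment in $O(d^2)$ steps. Each step has depth $O(d+w)=O(d)$, including the translations that restore the other rows. ∎

To prove Proposition 4.2(ii), return to (4.1). Choose $Z$ with entries in $[-d,d]$, with consecutive gaps equal to 1 apart from the tie, and with $z_j^q=0$. Follow the trajectory through $Z$ from time $-1/4$ to time $1/4$. Since $|\sigma|\le1$, all other gaps stay at least $1/2$. At both ends, the gap between $p$ and $q$ in row $i$ is at least
$$\gamma=\tfrac14\bigl(\sigma(3/4)-\sigma(1/4)\bigr).$$
Lemma 7.2 connects these pieces to one another, and to $X$ and $Y$, at depth $O(d^3)$ each. To swap a comparable pair with an unconstrained input, take any $j\ne i$, put $z_j^p=0$ instead, and use $s=-1$. ∎
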